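# The Exact Price of Bandit Information in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Erez, Cohen, Koren, Mansour and Moran (2024a) determined, up to logarithmic factors, the minimax regret of single-label bandit classification with $K$ labels, $N$ hypotheses and $T$ rounds. We show how far their bounds can be improved. For growing classes with $K\le N=o(\sqrt{KT})$, the minimax regret is
$$(1+o(1))\Big[\Big(1-\frac1K\Big)\sqrt{2T\ln N}+N\ln\frac{KT}{N^2}\Big].$$
In particular, over long horizons bandit feedback multiplies the full-information regret by exactly $2-2/K$. We also find the minimax regret up to universal constants for all $2\le K\le N$ and all $T$. For $N\ge\sqrt{KT}$ it is of order $\min\{T,\sqrt{T\ln N}+\sqrt{KT\log_K(N^2/T)}\}$. The lower bounds use i.i.d. data, and the matching upper bounds hold against adaptive adversaries.

## 1 Introduction

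In *bandit multiclass classification* (Kakade et al., 2008), a learner sees an example, guesses one of $K$ labels, and is told only whether the guess was right. After $T$ rounds it is compared with the best of $N$ hypotheses. The EXP4 algorithm (Auer et al., 2002) has regret $O(\sqrt{KT\ln N})$. A learner that is shown the true labels can guarantee $\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Erez et al. (2024a) found that this gap shrinks once one uses the fact that each round has a single correct label. By adding a log-barrier to the entropy regularizer, they obtained regret
$$2\sqrt{T\ln N}+16N\ln(NT)+2 .$$
They also gave a lower bound of order $\sqrt T+\min\{N,\sqrt{KT}\}/\sqrt{\ln K}$. Up to logarithmic factors, then, bandit feedback is free for small classes, and the single-label structure is of no use for large ones.

These factors leave three basic matters open. Bandit feedback might be asymptotically free for small classes, or it might carry a constant price. The logarithm that multiplies $N$ comes from the range of the barrier, and might be an artifact of the method. For large classes, it is not known whether single-label classification is exactly as hard as general contextual bandits. We therefore ask: *what is the minimax regret when no factors are suppressed?* Our answer settles all three matters.

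### 1.1 Summary of our contributions

Throughout, $2\le K\le N$. Each statement below holds both for i.i.d. data and for adaptive adversaries.

- **The minimax regret with its leading constants.** If $N\to\infty$ and $KT/N^2\to\infty$, with no other condition on $K$, the minimax regret is
$$(1+o(1))\Big[\Big(1-\frac1K\Big)\sqrt{2T\ln N}+N\ln\frac{KT}{N^2}\Big].\tag{1}$$
The upper bound is non-asymptotic: it exceeds the bracket by at most $16N$.

- **The minimax rate for all parameters.** Up to universal constant factors, the minimax regret is
$$\mathcal V(N,K,T)=\begin{cases}\sqrt{T\ln N}+N\ln(eKT/N^2), & N\le\sqrt{KT},\\[1mm] \min\big\{T,\ \sqrt{T\ln N}+\sqrt{KT\log_K(N^2/T)}\big\}, & N>\sqrt{KT}.\end{cases}\tag{2}$$

The upper bounds are in Theorem 1 and the lower bounds are in Theorem 2. They have three consequences.

First, let $N\to\infty$ with $N^2\ln N=o(T)$, so that the first term of (1) dominates. For $K=2$ the two feedback models coincide, so the full-information minimax regret is $(1+o(1))\sqrt{(T/2)\ln N}$ for every $K$. The price of bandit information is thus the factor $2-2/K$.

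Second, the barrier term is intrinsic to the problem. For example, when $K=N=\sqrt T$ the minimax regret is $(\frac12+o(1))\sqrt T\ln T$, while full information allows $\frac12\sqrt{T\ln T}$.

Third, the single-label structure helps even for large classes. If $T^{c}\le K\le T^{1-c}$ and $\sqrt{KT}\le N\le T^{1/c}$ for a constant $c>0$, then (2) is $\Theta(\sqrt{KT})$. With general rewards the rate is $\Theta(\sqrt{KT\ln(N/K)})$ (Kale, 2014; Chase et al., 2025).

### 1.2 Overview of main ideas and techniques

The lower bound in (1) adds the costs of two tasks within one distribution.

The first task is to find a slightly better hypothesis among many random ones. We show that the learner gains essentially nothing until the log-likelihood ratio of that hypothesis approaches $\ln N$. The reason is that its guesses can be noticeably correlated with only a bounded number of hypotheses.

The second task is to rule out each hypothesis in the default-label construction of Erez et al. (2024a). If the default label has a small probability $\theta$, an exploratory guess costs about $\theta$ and yields about $\theta$ nats of evidence. Regret and evidence are therefore exchanged at rate one, and each hypothesis requires about $\ln(KT/N^2)$ nats.

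The upper bound attains the same rate of exchange. A log-barrier of weight exactly one turns a linear gain into a logarithmic one, which the entropy then absorbs with no loss in the constant (Lemma 1). We also mix in a small amount of uniform exploration. This allows us to flatten the barrier near zero, and replaces $\ln(NT)$ by $\ln(KT/N^2)$.

For large classes, the logarithm has base $K$ because one correct guess carries about $\ln K$ nats. The algorithm uses this by letting very small weights grow by a factor of $K$ in one step.

### 1.3 Open problems and future work

(i) **Large classes.** When $N$ is of order $\sqrt{KT}$ or larger, we obtain the rate but not the leading constant. We do not know whether the i.i.d. and adversarial constants agree there.

(ii) **Several correct labels.** Our upper bound extends to sparse rewards (Remark 1). The analogues of (1) and (2) for $s$ correct labels remain to be found.

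### 1.4 Additional related work

**Bandit multiclass classification.** Daniely and Helbertal (2013) bound the regret in terms of the Littlestone dimension. Filmus et al. (2024) show that the optimal randomized mistake bound in the realizable case is $\Theta(K\log_K N)$, an earlier appearance of the base-$K$ logarithm. The PAC version was resolved up to logarithmic factors by Erez et al. (2024b, 2026).

**Contextual bandits.** For general rewards, Seldin and Lugosi (2016) proved a lower bound of order $\sqrt{KT\log_K N}$. Ito (2024) proved the tight bound for learners that choose an expert before seeing the advice. Chase et al. (2025) proved it for all learners, using an adaptive adversary. These constructions reward $\Theta(K)$ actions per round, so they do not apply here. Lemma 4 borrows from the last two papers the idea of hiding one good expert in one of many batches.

**Techniques.** Entropy and a log-barrier were combined for sparse bandits by Bubeck et al. (2018). Subtracting a baseline from the reward is a standard way to reduce variance (e.g., Zimmert and Seldin, 2021). Lemma 2 truncates a likelihood ratio, as in strong converses for channel coding (Wolfowitz, 1957). Lemma 3 uses a change of measure in the style of Lai and Robbins (1985).

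## 2 Problem setup

**Bandit multiclass classification.** The labels are $\mathcal Y=\{0,1,\dots,k\}$, where $k=K-1$. The learner knows a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and the horizon $T$. In round $t$ the environment picks $(x_t,y_t)$ and reveals $x_t$. The learner chooses $a_t\in\mathcal Y$, possibly at random, and observes $r_t=\mathbb I[a_t=y_t]$.

**Learning objective.** As in Erez et al. (2024a), regret means the pseudo-regret
$$\max_{h\in\mathcal H}\ \mathbb E\sum_{t=1}^T\big(\mathbb I[h(x_t)=y_t]-r_t\big).$$

**Types of environment.** A stochastic environment draws the pairs $(x_t,y_t)$ i.i.d. An adversarial one may choose each pair based on all earlier rounds. We write $\mathcal R^{\rm iid}\le\mathcal R^{\rm adv}$ for the two minimax regrets, each maximized over classes with at most $N$ hypotheses.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathrm{kl}(\cdot,\cdot)$ for the KL divergence between Bernoulli distributions. We abbreviate
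$$A=\Big(1-\frac1K\Big)\sqrt{2T\ln N},\qquad \Lambda=\ln\frac{KT}{N^2},\qquad d=\log_K\frac{N^2}{T}.$$

## 3 Main algorithm and upper bounds

### 3.1 The algorithm

List the class as $h_1,\dots,h_N$, with repetitions if needed. The parameters are $\eta>0$, $\gamma\in(0,\frac12]$ and $\alpha,\beta\ge0$. Put $\mu=\gamma/(K(1-\gamma))$. The regularizer is $\Psi(p)=\sum_i\psi(p_i)$, where $\psi(0)=0$ and
$$\psi(v)=\frac{v\ln v}{\eta}-\beta\Big[\ln\Big(1+\frac v\mu\Big)+\frac v\mu\ln\Big(1+\frac\mu v\Big)\Big]-\alpha\ln\Big(1+\frac v\mu\Big).$$
The bracket is the Bose–Einstein entropy of $v/\mu$. Differentiating twice gives
$$\psi''(v)=\frac1{\eta v}+\frac{\beta}{v(v+\mu)}+\frac{\alpha}{(v+\mu)^2}.$$
The middle term acts as a log-barrier above $\mu$ and as an entropy below $\mu$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Let $p_t$ maximize $p\cdot\sum_{s<t}g_s-\Psi(p)$ over the probability simplex.
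2. Receive $x_t$, and set $P_{t,a}=\sum_i p_{t,i}\,\mathbb I[h_i(x_t)=a]$.
3. Predict $a_t=a$ with probability $(1-\gamma)P_{t,a}+\gamma/K=(1-\gamma)(P_{t,a}+\mu)$.
4. Observe $r_t$, and set $g_{t,i}=(r_t-1/K)\,\mathbb I[h_i(x_t)=a_t]\,/\,(P_{t,a_t}+\mu)$.

**Theorem 1.** *Let $2\le K\le N$ and $T\ge1$. With suitable parameters, Algorithm 1 has the following guarantees against every adversarial environment.*

*(a) If $N\le\sqrt{KT}$, its regret is at most $A+N\Lambda+16N$.*

*(b) If $N>\sqrt{KT}$, its regret is $O(\min\{T,\sqrt{T\ln N}+\sqrt{KTd}\})$.*

### 3.2 Regret analysis

Let $D_\psi(v,p)=\psi(v)-\psi(p)-\psi'(p)(v-p)$. The analysis rests on the following lemma, proved in Appendix A.

**Lemma 1.** *Consider the two settings*

*(a) $\alpha=0$, $\beta=1$ and $\sigma=\eta/2$;*

*(b) $\alpha=4$, $\beta=4/\ln K$ and $\sigma=\eta/2+K\mu$.*

*In either setting, for all $p,v>0$ and all real $z\le1/(p+\mu)$,*
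$$z(v-p)-D_\psi(v,p)\le\sigma pz^2 .$$

**Proof of Theorem 1.** Fix a comparator $h_{i^*}$, and let $F_t$ be the objective in step 1. Since $\psi'(0^+)=-\infty$, each $p_t$ has positive coordinates. First-order optimality then gives
$$F_{t+1}(p_{t+1})-F_t(p_t)=g_t\cdot p_{t+1}-\sum_iD_\psi(p_{t+1,i},p_{t,i}).$$
Sum over $t$, and use $F_{T+1}(p_{T+1})\ge F_{T+1}(e_{i^*})$ and $\Psi(e_{i^*})\le0$. With $z_{t,i}=g_{t,i}-p_t\cdot g_t$, we obtain
$$\sum_t z_{t,i^*}\le\Phi+\sum_{t,i}\big[z_{t,i}(p_{t+1,i}-p_{t,i})-D_\psi(p_{t+1,i},p_{t,i})\big],\tag{3}$$
where, because $p_1$ is uniform,
$$\Phi=-\Psi(p_1)=\frac{\ln N}{\eta}+\frac\beta\mu\ln(1+N\mu)+(\alpha+\beta)N\ln\Big(1+\frac1{N\mu}\Big).$$

If $r_t=1$, then $z_{t,i}\le g_{t,i}\le1/(p_{t,i}+\mu)$. If $r_t=0$, then $z_{t,i}\le1/K\le1/(p_{t,i}+\mu)$. So Lemma 1 bounds each bracket in (3) by $\sigma p_{t,i}z_{t,i}^2$. Moreover,
$$\sum_ip_{t,i}z_{t,i}^2=\Big(r_t-\frac1K\Big)^2\frac{P_{t,a_t}(1-P_{t,a_t})}{(P_{t,a_t}+\mu)^2}.$$
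The expectation of this quantity over $a_t$ is at most
$$\sum_a\Big(\mathbb I[a=y_t]-\frac1K\Big)^2(1-P_{t,a})=\Big(1-\frac1K\Big)^2-\Big(1-\frac2K\Big)\Big(P_{t,y_t}-\frac1K\Big).$$

Define $G=\mathbb E\sum_t(\mathbb I[h_{i^*}(x_t)=y_t]-1/K)$ and $X=\mathbb E\sum_t(P_{t,y_t}-1/K)$. Taking expectations in (3) gives
$$(1-\gamma)(G-X)\le\Phi+\sigma(1-1/K)^2T-\sigma(1-2/K)X .$$
The regret against $h_{i^*}$ equals $G-(1-\gamma)X$, and $|X|\le T$. Hence the regret is at most
$$\frac{\Phi+\sigma(1-1/K)^2T}{1-\gamma}+\Big|\gamma-\frac{\sigma(1-2/K)}{1-\gamma}\Big|\,T.\tag{4}$$

*Part (a).* The claim is trivial if $T\le16N$, so assume $u=\sqrt{N/T}\le\frac14$. Use setting (a) with
$$\eta=\frac{K}{K-1}\sqrt{\frac{2\ln N}{T}},\qquad\gamma=\frac\eta2\Big(1-\frac2K\Big)+\frac NT .$$
Since $2\ln N\le N$, we have $\sigma\le u$, $\gamma\le2u$ and $1/(1-\gamma)\le1+4u$. Since $\mu\ge N/(KT)$, the numerator in (4) is at most
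$$A+N+N\ln(1+KT/N^2)\le A+N\Lambda+2N.$$
Also $uA\le N$, and $u\Lambda\le u\ln(1/u^2)\le1$ because $K\le N$. So the first term of (4) is at most $A+N\Lambda+12N$. The second term equals
$$\Big|u^2-\sigma\Big(1-\frac2K\Big)\frac{\gamma}{1-\gamma}\Big|\,T\le4u^2T=4N .$$

*Part (b).* Here $d>1$. The regret never exceeds $T$, so we may assume $4Kd\le T$. Use setting (b) with $\eta=\sqrt{(\ln N)/T}$ and $\gamma=\sqrt{Kd/T}$. Then $\gamma\le K\mu\le2\gamma$ and $N\mu\le2\sqrt{dK^{d-1}}$, so $\ln(1+N\mu)=O(d\ln K)$. Since $N\ln(1+1/(N\mu))\le1/\mu$, it follows that
$$\Phi=\sqrt{T\ln N}+O(d/\mu)=O\big(\sqrt{T\ln N}+\sqrt{KTd}\big).$$
The remaining terms of (4) are $O((\eta+\gamma)T)$, which has the same order. ∎

**Remark 1.** The argument also covers reward vectors in $[0,1]^K$ whose squared Euclidean norm is at most $s$. Drop the baseline $1/K$ from step 4, and use setting (a) with $\gamma=N/T$. The variance term is then at most $s$ per round, so (3) bounds the regret by $\Phi+\eta sT/2+\gamma T$. Tuning $\eta$ gives $\sqrt{2sT\ln N}+N\ln(1+KT/N^2)+2N$. This bound is trivial when $N/T>\frac12$.

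## 4 Lower bound

**Theorem 2.** *Let $2\le K\le N$.*

*(a) If $N\to\infty$ and $\Lambda\to\infty$, then $\mathcal R^{\rm iid}\ge(1-o(1))(A+N\Lambda)$.*

*(b) There is a universal $c>0$ such that $\mathcal R^{\rm iid}\ge c\,\mathcal V(N,K,T)$ for all $T\ge1$.*

We describe three families of instances and then combine them. The accompanying lemmas are proved in Appendix B.

### 4.1 Construction of the hard instances

**Cube instances.** Let $2\le b\le K$. The example $x$ is uniform on $\{0,\dots,b-1\}^n$. Under the instance $\mathcal C_j$, for $j\in[n]$, the label is $x_j$ with probability $\varepsilon$. Otherwise it is drawn uniformly from $\{0,\dots,b-1\}$. Any prediction other than $x_j$ loses at least $\varepsilon$ in expectation. Let $H_j$ count the rounds in which $a_t=x_{t,j}$.

**Lemma 2.** *Fix $b\ge2$ and $\theta\in(0,\frac1{10}]$. Let $n\to\infty$ and $T/\ln n\to\infty$, and set $\varepsilon=(1-\theta)\sqrt{2(\ln n)/T}$. Then, uniformly over learners and over $K\ge b$,*
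$$\frac1n\sum_{j=1}^n\mathbb E_{\mathcal C_j}[H_j]\le\Big(\frac{1+\theta}{b}+o(1)\Big)T .$$

**Star instances.** These follow Erez et al. (2024a), with different label probabilities. Let $\theta\in(0,\frac1{10}]$, $k\ge\theta^{-2}$ and $w\in(0,1]$. Given $M\ge1$, let $C=\lceil M/k\rceil$ and fix a set $\mathcal J\subseteq[C]\times[k]$ of size $M$.

With probability $w$, the example is a uniformly random *cell* $c\in[C]$. Otherwise the labeled example comes from a fixed *background* distribution on a disjoint domain. On the cells, the labels are as follows.

- Under the null instance $\mathcal S_0$, label $0$ has probability $\theta$. Every other label has probability $\rho=(1-\theta)/k$.
- The instance $\mathcal S_{c,y}$, for $(c,y)\in\mathcal J$, differs from the null only in cell $c$. There, label $0$ has probability $\theta$ and label $y$ has probability $\theta'=\theta+\theta^2$. Every other label has probability $\rho'=(1-\theta-\theta')/(k-1)$.

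Let $h_{c,y}$ predict $y$ on cell $c$ and $0$ everywhere else. The *star regret* is the expected regret on the rounds with $x_t\in[C]$, measured against the most likely label of each cell.

**Lemma 3.** *Suppose a learner has star regret at most $U$ under $\mathcal S_0$ and under every $\mathcal S_{c,y}$, where $U\ge1$. Then its star regret under $\mathcal S_0$ is at least*
$$\frac{M}{1+7\theta}\,\ln\frac{\theta^2wT}{24\,CU}.$$

**Stars of cubes.** For large classes, we replace the $k$ hypotheses of each cell by many random ones. Appendix B.3 gives the construction.

**Lemma 4.** *Let $k\ge8$ and $\ell\ge1$ be integers with $m=k\ell\le T/16$. Put*
$$C=\big\lfloor\sqrt{T/m}\big\rfloor,\qquad n=\big\lceil2k^2m^2(ek)^{2\ell}\ln(16kT)\big\rceil .$$
*There is a class of size $Cn+1$ on which every learner has regret at least $\sqrt{mT}/80$ for some i.i.d. instance.*

### 4.2 Proof of Theorem 2

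**Part (a).** Fix $\theta\in(0,\frac1{10}]$. Let $n=\lceil\theta N\rceil$, $M=N-n$ and $b=\min\{K,\lceil1/\theta\rceil\}$, and take $\varepsilon$ as in Lemma 2. That lemma applies, because $T\ge Ne^\Lambda$ and $b$ takes only finitely many values. Constants in $O(\theta)$ are universal, while $o(1)$ terms may depend on $\theta$.

Suppose first that $N\Lambda\le\theta A$. Use the cube instances, with the $n$ coordinate functions as the class. By Lemma 2, the regret averaged over $j$ is at least
$$\varepsilon T\Big(1-\frac{1+\theta}b-o(1)\Big)\ge(1-O(\theta)-o(1))(A+N\Lambda).$$

Now suppose that $N\Lambda>\theta A$. Since $N\Lambda\le\sqrt{KT}$, this forces $K\ge\frac12\theta^2\ln N$. So $k\ge\theta^{-2}$ once $N$ is large.

Take the star instances with $w=\theta$ and background $\mathcal C_j$, and call them $\mathcal S^j_0$ and $\mathcal S^j_{c,y}$. The class consists of the $M$ hypotheses $h_{c,y}$ and of $n$ hypotheses $f_j$, where $f_j$ predicts $0$ on the cells and $x_j$ on the cube. Fix a learner, and let $R$ be its largest regret over these instances. We may assume $R\le A+N\Lambda$.

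Under $\mathcal S_0^j$, the hypothesis $f_j$ predicts the most likely label everywhere. The regret is therefore the sum of two nonnegative parts, one from the cube and one from the star.

*The cube part.* Under $\mathcal S_0^j$, the star rounds have a law that does not depend on $j$. A learner for $\mathcal C_j$ can simulate them, and play arbitrarily in any of its $T$ rounds that are left over. So Lemma 2 bounds the number of cube rounds with $a_t=x_{t,j}$. The expected number of cube rounds is $(1-\theta)T$. Averaged over $j$, the cube part is therefore at least
$$\varepsilon T\Big(1-\theta-\frac{1+\theta}b-o(1)\Big)\ge(1-O(\theta)-o(1))A .$$

*The star part.* In a cube round, the learner gains at most $\varepsilon$ in expectation over $h_{c,y}$. So the star regret under each instance is at most
$$R+\varepsilon T\le3(A+N\Lambda)\le6N\Lambda/\theta .$$
Apply Lemma 3 with $U=6N\Lambda/\theta$, and note that $C\le4N/K$. For every $j$, the star part under $\mathcal S_0^j$ is at least
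$$\frac{M}{1+7\theta}\Big(\Lambda-\ln\frac{576\Lambda}{\theta^4}\Big)\ge(1-O(\theta)-o(1))N\Lambda .$$

Adding the two parts gives $R\ge(1-O(\theta)-o(1))(A+N\Lambda)$. Since $\theta$ was arbitrary, (a) follows.

**Part (b).** We use a classical fact (Devroye et al., 1996, Chapter 14). For the class of all binary functions on $v$ points, every learning rule given $T$ labeled examples has expected excess error $\Omega(\min\{1,\sqrt{v/T}\})$ on some distribution. Online-to-batch conversion with $v=\lfloor\log_2N\rfloor$ yields
$$\mathcal R^{\rm iid}=\Omega\big(\min\{T,\sqrt{T\ln N}\}\big).\tag{5}$$
This proves (b) for $K\le100$, since $N\ln(eKT/N^2)\le2\sqrt{KT}$ and $d\le2\log_2N$. Assume from now on that $k\ge100$.

Let $1\le M\le N-1$. Take the star instances with $\theta=\frac1{10}$ and $w=1$, and let the class consist of the $h_{c,y}$ and the all-zero hypothesis. Put $\zeta=T/(2400M\lceil M/k\rceil)$. If $\zeta\ge1$, then Lemma 3 with $U=M\sqrt\zeta$ gives
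$$\mathcal R^{\rm iid}\ge\min\Big\{M\sqrt\zeta,\ \frac M2\ln\sqrt\zeta\Big\}=\frac M4\ln\zeta .$$

If $N\le10^{-4}\sqrt{KT}$, take $M=N-1$. Then $\zeta\ge10^{-4}e^{\Lambda}\ge e^{\Lambda/2}$, so $\mathcal R^{\rm iid}=\Omega(N\Lambda)$. Together with (5), this proves (b) in this range.

If $N>10^{-4}\sqrt{KT}$, take $M=\lfloor10^{-5}\min\{T,\sqrt{KT}\}\rfloor$. When $M\ge1$ we have $\zeta\ge e$. When $M=0$ we use (5). In both cases,
$$\mathcal R^{\rm iid}=\Omega\big(\min\{T,\sqrt{KT}\}\big).\tag{6}$$
This completes the range $N\le\sqrt{KT}$, in which $K\le N\le T$.

For $N>\sqrt{KT}$, it remains to prove a bound of order $\min\{T,\sqrt{KTd}\}$. Let
$$\ell=\big\lfloor\min\{d/36,\ T/(16k)\}\big\rfloor .$$
The bound follows from (5) if $\ln N>Kd$, and from (6) if $\ell=0$. Otherwise it follows from Lemma 4, provided that $Cn+1\le N$. To check this, note that $d\ge36$, and so
$$2k^2m^2(ek)^{2\ell}\le K^{9\ell}\le K^{d/4},\qquad\ln(16kT)\le4\ln N\le4Kd\le K^{d/4}.$$
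Thus $n\le2K^{d/2}=2N/\sqrt T$. Since $C\le\sqrt T/10$, we get $Cn+1\le N$. ∎

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. The real price of bandit information in multiclass classification. arXiv:2405.10027, 2024a.
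- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. Fast rates for bandit PAC multiclass classification. arXiv:2406.12406, 2024b.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran and A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.
- S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.
- S. Kakade, S. Shalev-Shwartz and A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.
- S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
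- Y. Seldin and G. Lugosi. A lower bound for multi-armed bandits with expert advice. *EWRL*, 2016.
- J. Wolfowitz. The coding of messages subject to chance errors. *Illinois Journal of Mathematics*, 1957.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A: Proof of Lemma 1

If $v\le p$, then $\psi''\ge1/(\eta p)$ on $[v,p]$. Hence
$$z(v-p)-D_\psi(v,p)\le z(v-p)-\frac{(v-p)^2}{2\eta p}\le\frac\eta2pz^2 .$$
If $v>p$ and $z\le0$, the left side is nonpositive. So let $z>0$ and $v=\lambda p$ with $\lambda>1$.

Suppose that
$$\psi''(u)\ge\frac1{\eta u}+\frac{zp}{u^2}\qquad\text{for all }u\ge p.\tag{7}$$
Integrating twice gives
$$D_\psi(v,p)\ge\frac p\eta(\lambda\ln\lambda-\lambda+1)+zp(\lambda-1-\ln\lambda).$$
For $\lambda\ge1$ we have $\lambda\ln\lambda-\lambda+1\ge\frac12\ln^2\lambda$, as a comparison of derivatives shows. Therefore
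$$z(v-p)-D_\psi(v,p)\le zp\ln\lambda-\frac{p}{2\eta}\ln^2\lambda\le\frac\eta2pz^2 .$$

In setting (a), condition (7) holds because
$$\frac1{u(u+\mu)}=\frac u{u+\mu}\cdot\frac1{u^2}\ge\frac p{p+\mu}\cdot\frac1{u^2}\ge\frac{zp}{u^2}.$$
In setting (b) it holds when $p\ge\mu$, because then $4/(u+\mu)^2\ge1/u^2$ and $zp\le1$.

It remains to treat setting (b) with $p<\mu$. The function $v\mapsto z(v-p)-D_\psi(v,p)$ is maximized at the point $v^*$ where $\int_p^{v^*}\psi''=z$. Since
$$\int_\mu^{3\mu}\frac{4\,du}{(u+\mu)^2}=\frac1\mu>z,$$
we have $v^*\le3\mu$. On $(0,3\mu]$ we have $\psi''(u)\ge1/(\mu u\ln K)$. Thus $v^*\le pK^{\mu z}\le p(1+K\mu z)$, by convexity and $0<\mu z\le1$. The maximum is then at most $z(v^*-p)\le K\mu pz^2$. ∎

## Appendix B: Proofs for Section 4

All likelihood ratios and divergences below refer to the law of the observed sequence $(x_t,a_t,r_t)_t$.

### B.1 Proof of Lemma 2

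Let $\mathbb P_j$ be the law under $\mathcal C_j$, and let $\mathbb P_0$ be the law when $\varepsilon=0$. Put $m=\lceil(1+\theta)T/b\rceil$. Since $\mathbb E_jH_j\le m+T\,\mathbb P_j(H_j\ge m)$, it suffices to show that the average of $\mathbb P_j(H_j\ge m)$ over $j$ tends to zero. Constants in this proof may depend on $b$ and $\theta$.

*Few hypotheses are followed often.* Let $s=\lceil(2b/\theta)^2\rceil$. For a set $S\subseteq[n]$ of size $s$, define
$$Z_t=\max_a\frac1s\big|\{j\in S:x_{t,j}=a\}\big|.$$
These variables are i.i.d. in $[0,1]$. Each of the $b$ frequencies has mean $1/b$, and their variances sum to at most $1/s$. So
$$\mathbb EZ_t\le\frac1b+\frac1{\sqrt s}\le\frac{1+\theta/2}{b}.$$
If $H_j\ge m$ for all $j\in S$, then $\sum_tZ_t\ge m$. By Hoeffding's inequality, this has probability at most $\exp(-\theta^2T/(2b^2))$. A union bound over $S$ gives
$$\sum_j\mathbb P_0(H_j\ge m)\le s+n^{s+1}e^{-\theta^2T/(2b^2)}=s+o(1).\tag{8}$$

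*The likelihood ratio stays small.* Fix $j$. Stop when $a_t=x_{t,j}$ has occurred $m$ times, or at time $T$ if this never happens. Let $L$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ at the stopping time.

Under $\mathbb P_j$, condition on the past and on $(x_t,a_t)$. If $a_t=x_{t,j}$, the mean increment of the log-likelihood ratio is
$$\mathrm{kl}\Big(\frac{1+(b-1)\varepsilon}b,\frac1b\Big)=(1+o(1))\frac{(b-1)\varepsilon^2}{2}.$$
If $a_t$ is another label below $b$, the mean increment is
$$\mathrm{kl}\Big(\frac{1-\varepsilon}b,\frac1b\Big)=(1+o(1))\frac{\varepsilon^2}{2(b-1)}.$$
For all other labels it is zero. Up to the stopping time, these means sum to at most
$$(1+o(1))\frac{\varepsilon^2}2\Big[(b-1)m+\frac{T-m}{b-1}\Big]\le(1+o(1))(1+\theta)\frac{\varepsilon^2T}2 .$$
The right side equals $(1+o(1))(1-\theta^2)(1-\theta)\ln n$.

Each increment is $O(\varepsilon)$, so the martingale part of $\ln L$ has variance $O(\varepsilon^2T)=O(\ln n)$. Chebyshev's inequality gives $\mathbb P_j(L>n^{1-\theta})=O(1/\ln n)$.

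The event $\{H_j\ge m\}$ is determined at the stopping time. Hence
$$\mathbb P_j(H_j\ge m)\le O(1/\ln n)+n^{1-\theta}\,\mathbb P_0(H_j\ge m).$$
By (8), the average over $j$ is $O(1/\ln n)+O(n^{-\theta})=o(1)$. ∎

### B.2 Proof of Lemma 3

Let $\mathbb P_0$ and $\mathbb P_{c,y}$ be the laws under $\mathcal S_0$ and $\mathcal S_{c,y}$. Let $W_{c,y}$ count the predictions of label $y\ne0$ in cell $c$, and let $W$ be the sum of all these counts. Write $R_0$ for the star regret under $\mathcal S_0$. Since $\rho\le\theta^2$,
$$R_0\ge(\theta-\theta^2)\,\mathbb E_0W .$$

*The total divergence is small.* By the chain rule,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_{c,y})=\mathbb E_0[W_{c,y}]\,\mathrm{kl}(\rho,\theta')+\sum_{y'\notin\{0,y\}}\mathbb E_0[W_{c,y'}]\,\mathrm{kl}(\rho,\rho').$$
Since $\rho\le\theta'$, we have $\mathrm{kl}(\rho,\theta')\le-\ln(1-\theta')\le\theta'/(1-\theta')$. Since $\rho-\rho'=(\theta'-\rho)/(k-1)$, we also have
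$$(k-1)\,\mathrm{kl}(\rho,\rho')\le\frac{(k-1)(\rho-\rho')^2}{\rho'(1-\rho')}\le\frac{\theta'^2}{(1-\theta-\theta')(1-\rho')}\le2\theta'^2 .$$
For $\theta\le\frac1{10}$, these two bounds add up to at most $\theta+5\theta^2$. Therefore
$$\sum_{(c,y)\in\mathcal J}\mathrm{KL}(\mathbb P_0,\mathbb P_{c,y})\le(\theta+5\theta^2)\,\mathbb E_0W\le(1+7\theta)R_0 .\tag{9}$$

*Each divergence is large.* Fix $(c,y)\in\mathcal J$. The number $V$ of visits to cell $c$ is binomial with mean $\tau=wT/C$. By Chebyshev's inequality, $\mathbb P(V<\tau/2)\le4/\tau$. Let $E=\{W_{c,y}\ge\tau/4\}$.

Under $\mathcal S_0$, each prediction of $y$ in cell $c$ costs at least $\theta^2$. Under $\mathcal S_{c,y}$, each other prediction in that cell costs at least $\theta^2$. Markov's inequality, applied to $W_{c,y}$ and to $V-W_{c,y}$, gives
$$\mathbb P_0(E)\le\frac{4U}{\theta^2\tau},\qquad\mathbb P_{c,y}(E^{\mathsf c})\le\frac4\tau+\frac{4U}{\theta^2\tau}.$$
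The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P(E)+\mathbb Q(E^{\mathsf c})\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$. It yields
$$\mathrm{KL}(\mathbb P_0,\mathbb P_{c,y})\ge\ln\frac{\theta^2\tau}{24U}.$$
Summing over $\mathcal J$ and comparing with (9) proves the lemma. ∎

### B.3 Proof of Lemma 4

*The instances.* An example is a uniformly random pair $(c,x)\in[C]\times[k]^n$. The class contains the all-zero hypothesis. For each $(c,j)\in[C]\times[n]$, it also contains the hypothesis that predicts $x_j$ in cell $c$ and $0$ in all other cells.

Under the null instance $\mathbb P_0$, the label is $0$ with probability $\frac13$, and each other label has probability $\rho=2/(3k)$. The instance $\mathbb P_{c,j}$ differs only in cell $c$. There the label is $0$ with probability $\frac13$ and $x_j$ with probability $\frac23$. In every instance, some hypothesis predicts the most likely label everywhere.

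Let $R$ be the learner's largest regret over these instances. If $R>Cm/40$ we are done, so assume otherwise.

*One cell is rarely explored.* Call a prediction of a nonzero label a *probe*. Under the null, a probe costs at least $\frac16$. So there is a cell $c$ whose number of probes $W$ satisfies $\mathbb E_0W\le0.15\,m$. The number $Y$ of correct probes in this cell satisfies $\mathbb E_0Y=\rho\,\mathbb E_0W\le0.1\,\ell$. The number $V$ of visits to the cell has mean $T/C\ge\sqrt{mT}\ge4m$. Let
$$E=\{W<m,\ \ Y<\ell,\ \ V\ge T/(2C)\}.$$
Markov's and Chebyshev's inequalities give $\mathbb P_0(E)\ge1-\frac14-\frac1m\ge\frac58$.

*These probes reveal little.* Let $L_{t,j}$ be the likelihood ratio of $\mathbb P_{c,j}$ to $\mathbb P_0$ after round $t$, and let $\bar L_t=\frac1n\sum_jL_{t,j}$. The ratio changes only at probes in cell $c$, where it is multiplied by
$$1+\kappa_t\Big(\mathbb I[x_{t,j}=a_t]-\frac1k\Big),\qquad\kappa_t=\frac{2(r_t-\rho)}{3\rho(1-\rho)},\qquad|\kappa_t|\le k .$$
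This factor is at most $k$ after a correct probe. It is at most $1/(1-\rho)\le e^{1/k}$ after an incorrect one.

Call round $t$ *early* if, before it, cell $c$ has had fewer than $m$ probes and fewer than $\ell$ correct probes. In an early round, $L_{t-1,j}\le(ek)^\ell$ for all $j$. For $a\in[k]$ define
$$\xi_{t,a}=\frac1n\sum_jL_{t-1,j}\Big(\mathbb I[x_{t,j}=a]-\frac1k\Big).$$
Given the past, the summands are independent and have mean zero. In an early round, Hoeffding's inequality bounds the conditional probability of $|\xi_{t,a}|>1/(2km)$ by
$$2\exp\Big(-\frac{n}{2k^2m^2(ek)^{2\ell}}\Big)\le\frac1{8kT}.$$
Let $E'$ be the event that $E$ holds and that $|\xi_{t,a}|\le1/(2km)$ for all early $t$ and all $a$. A union bound gives $\mathbb P_0(E')\ge\frac12$.

On $E'$ every round is early. Each of the fewer than $m$ probes in cell $c$ changes $\bar L$ by $|\kappa_t\xi_{t,a_t}|\le1/(2m)$. So $\bar L_T\ge\frac12$ on $E'$, and
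$$\frac1n\sum_j\mathbb P_{c,j}(E')=\mathbb E_0\big[\bar L_T\,\mathbb I[E']\big]\ge\frac14 .$$

On $E'$, the learner predicts $0$ in cell $c$ at least $T/(2C)-m\ge T/(4C)$ times. Under $\mathbb P_{c,j}$, each such prediction costs $\frac13$, and no prediction has negative expected cost. Hence
$$R\ge\frac14\cdot\frac13\cdot\frac{T}{4C}\ge\frac{\sqrt{mT}}{48}.$$
∎
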